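\documentclass{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\rank}{rank}

\title{\bf\Large Identifying Hidden Markov Models with Arbitrarily Many States\\ from Pairwise Co-occurrences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Huang, Fu and Sidiropoulos proved that a hidden Markov model (HMM) with nonsingular transitions can be identified from pairwise co-occurrence probabilities if its emission matrix is sufficiently scattered. That condition forces the number of states $K$ to be at most the number of symbols $N$. We remove this limit by also using pairs that are not adjacent in time. It is then enough for each state to be scattered against its own successors, which is a matching condition on the zero pattern. For irreducible chains with self-transitions, almost every HMM satisfying this condition is the unique sparsest $K$-state model that fits the pairs. The zero pattern need not be known. When half of the emission probabilities are zero at random, $K$ can be exponential in $N$, and the number of lags and the permitted out-degree are optimal up to constant factors. For every such transition graph of bounded degree, suitable emission supports allow a fixed alphabet, whatever the value of $K$.
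\end{abstract}

\section{Introduction}

A hidden Markov model explains an observed sequence $\{Y_t\}$ by an unobserved Markov chain $\{X_t\}$, each state of which emits one random symbol. A stationary HMM with $K$ states and $N$ symbols is specified by:
\begin{itemize}
\item the transition matrix $P\in\R^{K\times K}$, with $P_{kj}=\Pr[X_{t+1}=j\mid X_t=k]$;
\item a stationary distribution $\pi$ of $P$, for which we write $D=\Diag(\pi)$;
\item the emission matrix $M\in\R^{N\times K}$, with $M_{nk}=\Pr[Y_t=n\mid X_t=k]$.
\end{itemize}
The simplest statistics that reflect the dynamics are joint distributions of two observations. We ask how large a model they can determine, up to a relabeling of its states.

\subsection{Related work}

Huang, Fu and Sidiropoulos \cite{HFS18}, building on \cite{HFS16}, identify an HMM from $\Pr[Y_t,Y_{t+1}]$ by minimizing a determinant. They assume that $DP$ is nonsingular and that $M$ is \emph{sufficiently scattered}. Later work on this kind of factorization has established robustness to noise \cite{BGS} and studied other volume criteria \cite{VG}, again for sufficiently scattered factors. For topic models, Anandkumar et al.\ \cite{AHJK} obtain generic identifiability from second moments under an expansion condition on the zero pattern, imposed across all the topics. In each case the factor has full column rank, so $K\le N$. Mattila et al.\ \cite{Mattila} use non-adjacent pairs and triples to make existing moment estimators for HMMs more accurate.

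The results we know of for $K>N$ use statistics of higher order. The appendix of \cite{HFS18} treats $K\le N^2/16$ using triples, for generic emissions and at most $N/2$ transitions per state. Larger models are identified from the joint distribution of a window whose length grows with $K$ \cite{AMR,HGKD,SKLV}. Among these works, Sharan et al.\ \cite{SKLV} is closest in its modeling assumptions, which include sparse transitions and sparse random emissions.

Our proof borrows three ideas. Reduction to a similarity transformation is classical realization theory \cite{HK}. Testing local identifiability against infinitesimal similarities goes back to Glover and Willems \cite{GW}. Comparing tangent spaces at two solutions to obtain global uniqueness is familiar from rigidity theory \cite{Connelly} and tensor decomposition \cite{CO}.

\subsection{This paper}

We show that second-order statistics impose no bound on the number of states. Sufficient scattering asks the zeros in each column of $M$ to separate that state from all $K-1$ others. We ask them only to separate it from the states it can move to, with a mild restriction on nested supports. The resulting guarantee, Theorem~\ref{thm:main}, is global: competing models may have any zero pattern and need not be generic.

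For illustration, let each entry of $M$ vanish independently with probability $1/2$, similarly to the experiments of \cite{HFS18}. Sufficient scattering then fails with high probability once $K$ exceeds about $N/2$. Our result allows $K$ up to $e^{N/100}$, with up to $N/8-2$ successors per state. Our criterion also identifies every HMM covered by the theorem of \cite{HFS18}, using one additional lag.

The extension has a cost. It uses more lags, which we show to be unavoidable. Outside the sufficiently scattered case, it also assumes self-transitions and excludes a null set of parameter values.

\section{Adjacent vs.\ Non-adjacent Pairs}

For $\tau\ge1$, the probabilities $\Pr[Y_t=n,Y_{t+\tau}=\ell]$ form the $N\times N$ matrix
\[
\Omega_\tau=MDP^\tau M^\top .
\]
We take $\Omega_1,\dots,\Omega_L$ as the data. The setting of \cite{HFS18} is $L=1$.

The \emph{pattern} of an HMM consists of its transition graph and its emission supports,
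\[
E=\{(k,j):P_{kj}>0\},\qquad S_k=\{n:M_{nk}>0\}.
\]
We call a pattern \emph{admissible} if $K\ge2$, the graph $E$ is strongly connected, and $(k,k)\in E$ for every $k$. In that case $P$ determines $\pi$. Let $\Gamma(k)=\{j\ne k:(k,j)\in E\}$. Degrees do not count self-transitions, so the out-degree of $k$ is $|\Gamma(k)|$.

The pairs $(P,M)$ with a given pattern form an open subset of an affine space of dimension
\begin{equation}\label{eq:m}
m=|E|+\sum_{k}|S_k|-2K .
\end{equation}
``Almost every'' refers to Lebesgue measure on this space. We first record what pairs cannot do.

\begin{proposition}\label{prop:limits}
Fix an admissible pattern.
\begin{itemize}
\item[(a)] If $m>\min\{LN^2,\,2KN\}$, then almost every HMM with this pattern shares $\Omega_1,\dots,\Omega_L$ with infinitely many others of the same pattern.
\item[(b)] If the pattern has no zeros, then every HMM with this pattern shares all the matrices $\Omega_\tau$ with infinitely many others of the same pattern.
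\end{itemize}
\end{proposition}

Identification therefore needs some zeros, at least $m/N^2$ lags, and an average out-degree of at most $2N$. All proofs are in the appendix.

\section{Identifiability of HMMs with Locally Scattered Emissions}

We begin with the result to be extended.

\begin{definition}[sufficiently scattered \cite{HFS18}]
$M$ is \textbf{sufficiently scattered} if $Mq\ge0$ implies $\|q\|_2\le\one^\top q$, with equality only for nonnegative multiples of coordinate vectors.
\end{definition}

\begin{theorem}[\cite{HFS16,HFS18}]\label{thm:old}
Suppose that $M$ is sufficiently scattered and $\Theta=DP$ is nonsingular. Among the $K$-state HMMs with the same $\Omega_1$, the given one is the unique minimizer of $|\det\Theta|$, up to relabeling.
\end{theorem}

Our condition involves only the pattern.

\begin{definition}[locally scattered]\label{def:local}
An admissible pattern is \textbf{locally scattered} if:
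\begin{itemize}
\item[(i)] for every state $k$ and every nonempty $J\subseteq\Gamma(k)$,
\[
\Big|\Big(\bigcup_{j\in J}S_j\Big)\setminus S_k\Big|\ \ge\ |J|+2;
\]
\item[(ii)] whenever $S_j\subseteq S_k$ with $j\ne k$, the two supports are equal, and $j$ and $k$ have neither a common predecessor nor a common successor in $E$.
\end{itemize}
In (ii), each state counts as its own predecessor and successor.
\end{definition}

In place of the determinant we minimize the number of nonzero entries, denoted $\|\cdot\|_0$:
\begin{equation}\label{prob}
\begin{aligned}
\underset{M,P,\pi}{\text{minimize}}\quad&\|M\|_0+(1+K^{-2})\|P\|_0\\
\text{subject to}\quad&\Omega_\tau=M\Diag(\pi)P^\tau M^\top,\quad\tau=1,\dots,L,\\
&M\ge0,\quad \one^\top M=\one^\top,\quad P\ge0,\quad P\one=\one,\\
&\pi\ge0,\quad\one^\top\pi=1,\quad\pi^\top P=\pi^\top .
\end{aligned}
\end{equation}
Since $K\le\|P\|_0\le K^2$, this minimizes the total number of nonzeros and breaks ties in favor of fewer transitions.

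To specify the number of lags, assign to each state $k$ a symbol $\varphi(k)\in S_k$ other than the largest one in $S_k$. Let $\nu$ be the least integer for which this can be done with no symbol assigned more than $\nu$ times. Clearly $\nu\le K$.

\begin{theorem}\label{thm:main}
Fix a locally scattered pattern, with any $K$ and $N$, and let $L\ge2\nu$. For almost every HMM $(M,P,\pi)$ with this pattern, no HMM with fewer than $K$ states reproduces $\Omega_1,\dots,\Omega_L$, and every optimal solution $(M_\star,P_\star,\pi_\star)$ of \eqref{prob} satisfies
\[
M_\star=M\Pi,\qquad P_\star=\Pi^\top P\Pi,\qquad\pi_\star=\Pi^\top\pi
\]
for a permutation matrix $\Pi$.
\end{theorem}

Problem~\eqref{prob} also recovers every model covered by Theorem~\ref{thm:old}. For these models no genericity or self-transitions are needed, and the objective plays no role.

\begin{proposition}\label{prop:ssc}
Under the hypotheses of Theorem~\ref{thm:old}, and for $L\ge2$, every feasible point of \eqref{prob} is a relabeling of the true HMM.
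\end{proposition}

The two notions of scattering compare as follows. If $M$ is sufficiently scattered, then $e_k$ spans an extreme ray of $\{q:Mq\ge0\}$, so the rows of $M$ outside $S_k$ have rank $K-1$. Consequently $|(\bigcup_{j\in J}S_j)\setminus S_k|\ge|J|$ for \emph{every} set $J$ of states other than $k$. In particular no support contains another, so (ii) holds. Condition (i) asks for two spare symbols, but only for sets of successors of $k$. A column thus needs as few as $|\Gamma(k)|+2$ zeros, in place of $K-1$.

The condition is easy to check. By Hall's theorem, (i) says that $\Gamma(k)$ can be matched to symbols outside $S_k$ after any two symbols are deleted, and this can be tested in polynomial time. For a small example, take a ring of even length in which each state either repeats or advances. Let odd states emit $\{1,2,3\}$ and even states emit $\{4,5,6\}$. This pattern is locally scattered for every even $K$, with $N=6$. The next result shows that such examples are abundant.

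\begin{proposition}\label{prop:typical}
Let $E$ be any strongly connected graph on $K\ge2$ states with all self-transitions and out-degrees at most $d$.
\begin{itemize}
\item[(a)] Suppose that $d\le N/8-2$ and $K\le e^{N/100}$, and put each symbol in each support independently with probability $1/2$. With probability tending to one as $N\to\infty$, the pattern is locally scattered and $\nu=O(K/N+\log N)$.
\item[(b)] If the in-degrees are also at most $d$, then $E$ is the graph of a locally scattered pattern on $N=64(d+2)$ symbols, regardless of $K$.
\end{itemize}
\end{proposition}

In case (a), $m$ is of order $KN$ with high probability, so Proposition~\ref{prop:limits} shows that order $K/N$ lags are necessary. The number of lags in Theorem~\ref{thm:main} is therefore optimal up to a constant once $K\ge N\log N$. The same proposition shows that the linear relation between $d$ and $N$ is optimal up to a constant in both (a) and (b).

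\section{Estimation from Inexact Co-occurrences}

Let $\Omega=(\Omega_1,\dots,\Omega_L)$, and let $\widehat\Omega$ be an estimate of it. Relax the first constraint of \eqref{prob} by requiring only that the model's co-occurrences lie within Euclidean distance $\delta$ of $\widehat\Omega$.

\begin{proposition}\label{prop:stable}
In the setting of Theorem~\ref{thm:main}, for almost every HMM there are constants $\delta_0,c_0>0$ with the following property. If $\|\widehat\Omega-\Omega\|\le\delta\le\delta_0$, then every optimal solution of the relaxed problem, after relabeling, has exactly the true pattern and lies within $c_0\delta$ of the true parameters.
\end{proposition}

Empirical pair frequencies from a record of length $T$ have variance $O(1/T)$. The choice $\delta=T^{-1/2}\log T$ therefore recovers the pattern, and gives parameter error $O(T^{-1/2}\log T)$, with probability tending to one. The constants depend on the HMM, and we do not bound them in terms of $K$ and $N$.

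\section{Conclusion}

Pairwise co-occurrences can identify HMMs with far more states than symbols. Once several lags are used, the number of zeros needed in an emission distribution is governed by the number of successors of its state. Our results concern identifiability and consistency. We do not give an efficient algorithm for \eqref{prob} or a polynomial sample bound. These questions remain open, as does a combinatorial condition for chains without self-transitions.

\section*{Appendix}
\appendix

\section{Auxiliary Lemmas}

Write $B=M^\top$ and fix an admissible pattern. Let $\mathcal U$ be the linear space of real pairs $(A,B)\in\R^{K\times K}\times\R^{K\times N}$ such that $A$ vanishes outside $E$ and row $k$ of $B$ vanishes outside $S_k$. Define
\[
\cL=\{(A,B)\in\mathcal U:A\one=\one,\ B\one=\one\},\qquad
\cL_0=\{(A,B)\in\mathcal U:A\one=0,\ B\one=0\}.
\]
Both have dimension $m$. The HMMs with the given pattern form the open set $\cL_+\subset\cL$ on which all permitted entries are positive.

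The first lemma lets us test rank conditions at a diagonal matrix, even though that matrix is not stochastic.

\begin{lemma}\label{lem:transfer}
Let $\Phi(A,B)$ be a matrix whose entries are polynomials on $\mathcal U$. Suppose that the property ``$\Phi$ has full column rank'' is preserved by
\begin{equation}\label{eq:gauge}
(A,B)\mapsto\big(V^{-1}(A+cI)V,\ V^{-1}B\big)
\end{equation}
for all real $c$ and positive diagonal $V$. If the property holds at some $(\Lambda,B_0)\in\mathcal U$ with $\Lambda$ diagonal and $B_0\one=0$, then it holds almost everywhere on $\cL$.
\end{lemma}

\begin{proof}
Let $F$ be the adjacency matrix of $E$, and let $A_\epsilon=\Lambda+\epsilon F$ for $\epsilon>0$. Adding a multiple of $I$ makes $A_\epsilon$ nonnegative and irreducible. By the Perron--Frobenius theorem, $A_\epsilon v=\lambda v$ for some real $\lambda$ and positive vector $v$, which we scale to have norm $\epsilon$.

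Form $B_\epsilon$ by adding $v_k$ to one permitted entry in row $k$ of $B_0$, for each $k$. Then $B_\epsilon\one=v$. Since $(A_\epsilon,B_\epsilon)\to(\Lambda,B_0)$ as $\epsilon\to0$, the property holds at $(A_\epsilon,B_\epsilon)$ for small $\epsilon$.

Applying \eqref{eq:gauge} with $V=\Diag(v)$ and $c=1-\lambda$ gives a point of $\cL$ with the property. This point may have negative entries, but it shows that some maximal minor of $\Phi$ is a nonzero polynomial on $\cL$. The zero set of that polynomial is null.
\end{proof}

For an HMM and an integer $\nu\ge1$, define
\[
C=\begin{bmatrix}B&PB&\cdots&P^{\nu-1}B\end{bmatrix},\qquad
O=\begin{bmatrix}MD\\ MDP\\ \vdots\\ MDP^{\nu-1}\end{bmatrix}.
\]
The lags $1,\dots,2\nu$ determine the block matrices
\[
H_r=[\Omega_{i+j+r}]_{i,j=0}^{\nu-1}=OP^rC,\qquad r=1,2 .
\]
For an invertible matrix $G$, write $G\cdot(A,B)=(GAG^{-1},GB)$. The next lemma is the standard realization argument \cite{HK}.

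\begin{lemma}\label{lem:similar}
Suppose that $O$, $P$ and $C$ have rank $K$. Let $(M',P',\pi')$ be an HMM with at most $K$ states and the same $\Omega_1,\dots,\Omega_{2\nu}$. Then it has exactly $K$ states, and $(P,B)=G\cdot(P',B')$ for an invertible $G$ with $G\one=\one$.
\end{lemma}

\begin{proof}
The matrix $H_1=O'P'C'$ has rank $K$. Hence the second HMM has $K$ states, and $C$ and $C'$ both have the same row space as $H_1$. Write $C=GC'$ with $G$ invertible. The first block gives $B=GB'$, and multiplying by $\one$ gives $G\one=\one$.

Canceling $C'$ in $H_1$ and $H_2$ gives $OPG=O'P'$ and $OP^2G=O'P'^2=OPGP'$. Since $OP$ is injective, $PG=GP'$.
\end{proof}

\begin{lemma}\label{lem:rank}
For a locally scattered pattern, with $\nu$ as in Theorem~\ref{thm:main}, almost every point of $\cL_+$ has $\rank O=\rank P=\rank C=K$ and distinct diagonal entries $P_{kk}$.
\end{lemma}

\begin{proof}
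The polynomial $\det P$ is nonzero on $\cL$, since $P=I$ is allowed there. Each state has a successor other than itself, so the entries $P_{kk}$ vary independently and are almost everywhere distinct.

For $C$, apply Lemma~\ref{lem:transfer} to $\Phi=[B\ AB\ \cdots\ A^{\nu-1}B]^\top$, whose rank is unchanged by \eqref{eq:gauge}. Take $\Lambda$ with distinct diagonal entries $\lambda_k$, and let row $k$ of $B_0$ be $(e_{\varphi(k)}-e_{\max S_k})^\top$. Suppose that $w\ne0$ and $w^\top\Lambda^iB_0=0$ for $0\le i<\nu$. Let $n$ be the smallest value of $\varphi(k)$ among states with $w_k\ne0$. All such states have $\max S_k>n$, so column $n$ gives
\[
\sum_{k:\,\varphi(k)=n}w_k\lambda_k^i=0,\qquad 0\le i<\nu .
\]
This Vandermonde system has at most $\nu$ unknowns, so they all vanish. That contradicts the choice of $n$.

For $O$, let $\widetilde P=D^{-1}P^\top D$ be the time-reversed chain. Then $O^\top=D[B\ \widetilde PB\ \cdots\ \widetilde P^{\nu-1}B]$. Time reversal is a diffeomorphism between the transition matrices with graph $E$ and those with the reversed graph. The argument for $C$ used only admissibility and the assignment $\varphi$, so it applies to the reversed graph too.
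\end{proof}

The last lemma says that only a diagonal change of basis preserves the pattern to first order, even when two symbols are ignored. We use Rado's theorem \cite{Rado}: subspaces $W_1,\dots,W_d$ contain linearly independent vectors $w_j\in W_j$ if and only if $\dim\sum_{j\in J}W_j\ge|J|$ for every $J$.

\begin{lemma}\label{lem:rigid}
For a locally scattered pattern, almost every $(P,B)\in\cL$ has the following property. If $n\ne\ell$ are symbols and $X\in\R^{K\times K}$ satisfies
\begin{equation}\label{eq:first}
(XP-PX)_{kj}=0\ \ \text{for }(k,j)\notin E,\qquad
(XB)_{kr}=0\ \ \text{for all $k$ and }r\notin S_k\cup\{n,\ell\},
\end{equation}
then $X$ is diagonal.
\end{lemma}

\begin{proof}
It suffices to treat one pair $n,\ell$. Diagonal matrices satisfy \eqref{eq:first}, so we must show that this linear system has full column rank on the matrices $X$ with zero diagonal. The substitution $X\mapsto V^{-1}XV$ shows that \eqref{eq:gauge} preserves this property. By Lemma~\ref{lem:transfer}, we may test it at $(\Lambda,B_0)$, where $\Lambda$ has distinct diagonal entries and $B_0\one=0$.

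At that point, the first group of equations says that row $k$ of $X$ is supported on $\Gamma(k)$. Let $Z_k$ be the set of symbols outside $S_k\cup\{n,\ell\}$. The second group then forces row $k$ to vanish, provided that the submatrix $B_0[\Gamma(k),Z_k]$ has independent rows.

Fix $k$. Row $j$ of this submatrix can be chosen freely in the space $W_j$ of restrictions to $Z_k$ of zero-sum vectors supported on $S_j$. We check Rado's condition for $J\subseteq\Gamma(k)$. Join two elements of $J$ when their supports intersect. Let $J_1,J_2,\dots$ be the connected components, and put $U_a=\bigcup_{j\in J_a}S_j$. The sets $U_a$ are disjoint.

By connectedness, the zero-sum vectors on the sets $S_j$, $j\in J_a$, span all zero-sum vectors on $U_a$. If $U_a\not\subseteq Z_k$, then Definition~\ref{def:local}(i) gives
\[
\dim\sum_{j\in J_a}W_j=|U_a\cap Z_k|\ge|U_a\setminus S_k|-2\ge|J_a| .
\]
If $U_a\subseteq Z_k$, the dimension is $|U_a|-1\ge|J_a|$. Summing over $a$ verifies Rado's condition.

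Thus, for each $k$, some maximal minor of $B_0[\Gamma(k),Z_k]$ is a nonzero polynomial on the linear space of permitted $B_0$ with zero row sums. Choose $B_0$ at which none of these $K$ polynomials vanishes.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

We use the following facts \cite{vdD}. Projections of semialgebraic sets are semialgebraic. A semialgebraic set of positive measure has an interior point. A semialgebraic relation has a semialgebraic selection. A semialgebraic map on an open set is $C^1$ on a dense open subset.

Let $\cG\subseteq\cL_+$ be the set on which the conclusions of Lemmas~\ref{lem:rank} and~\ref{lem:rigid} hold. It is semialgebraic and has full measure. On $\cG$, Lemma~\ref{lem:similar} excludes models with fewer states.

Call $x=(P,B)\in\cG$ \emph{bad} if \eqref{prob} has a feasible point $x'=(P',B')$, with some $\pi'$, that is not a relabeling of $x$ and whose objective value is at most that of $x$. Lemma~\ref{lem:similar} then gives $x=G\cdot x'$ with $G\one=\one$. The matrix $G$ is not a permutation matrix, since otherwise irreducibility would make $\pi'$ the corresponding relabeling of $\pi$ as well. Suppose, for a contradiction, that the set of bad points is not null.

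\paragraph{Step 1: the two tangent spaces coincide.}
There are finitely many patterns for $x'$. By the facts above, there are one pattern $(E',S'_1,\dots,S'_K)$, a nonempty open set of bad points, and a $C^1$ choice $x\mapsto(G(x),x'(x))$ on that set such that $x'(x)$ has this pattern. Define $\cL_0'$ and $m'$ for it as before; it need not be admissible. The comparison of objective values and \eqref{eq:m} give $m'\le m$.

Fix $x$ in the open set, and let
\[
\cT=\{(XP-PX,\ XB):X\one=0\}.
\]
If an element of $\cT$ lies in $\cL_0$, then $X$ is diagonal by Lemma~\ref{lem:rigid}, and $X\one=0$ forces $X=0$. Hence
\begin{equation}\label{eq:transverse}
\cL_0\cap\cT=\{0\}.
\end{equation}
Differentiating $x=G(x)\cdot x'(x)$ in a direction $\xi\in\cL_0$ gives
\[
\xi=G\cdot\xi'+(XP-PX,\ XB),\qquad\xi'\in\cL_0',\quad X=\dot GG^{-1}.
\]
Here $X\one=\dot G\one=0$, because $G(x)\one=\one$ identically. Therefore $\cL_0+\cT\subseteq G\cdot\cL_0'+\cT$. By \eqref{eq:transverse} the left side has dimension $m+\dim\cT$, while the right side has dimension at most $m'+\dim\cT$. It follows that $m'=m$ and
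\begin{equation}\label{eq:tangent}
\cL_0+\cT=G\cdot\cL_0'+\cT .
\end{equation}
The two models thus have the same total number of nonzeros. The tie-breaking term in \eqref{prob} now gives
\begin{equation}\label{eq:counts}
|E'|\le|E|,\qquad\sum_j|S_j'|\ge\sum_k|S_k| .
\end{equation}

\paragraph{Step 2: the emission supports coincide.}
Let $n\ne\ell$ belong to $S_j'$, and let $g_j$ be column $j$ of $G$. The pair $(0,e_j(e_n-e_\ell)^\top)$ lies in $\cL_0'$. By \eqref{eq:tangent},
\[
\big(0,\ g_j(e_n-e_\ell)^\top\big)=\xi+(XP-PX,\ XB)
\]
for some $\xi\in\cL_0$ and some $X$ with $X\one=0$. The left side involves only the symbols $n$ and $\ell$, so $X$ satisfies \eqref{eq:first}. Hence $X$ is diagonal, and so $X=0$. The left side therefore belongs to $\cL_0$, which means that $n,\ell\in S_k$ whenever $G_{kj}\ne0$. We have proved
\begin{equation}\label{eq:nested}
G_{kj}\ne0\ \text{ and }\ |S_j'|\ge2\quad\Longrightarrow\quad S_j'\subseteq S_k .
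\end{equation}

Since $\det G\ne0$, we can relabel $x'$ so that every $G_{kk}$ is nonzero. Each state is a successor of some other state, so $|S_k|\ge3$ by Definition~\ref{def:local}(i). For each $k$, then, either $|S_k'|=1<|S_k|$ or $S_k'\subseteq S_k$. By \eqref{eq:counts}, this forces $S_k'=S_k$ for every $k$. Since $m'=m$, also $|E'|=|E|$.

\paragraph{Step 3: $G$ is a permutation matrix.}
Group the states into classes with equal supports. By \eqref{eq:nested} and Definition~\ref{def:local}(ii), $G$ is block diagonal, with an invertible block $G_\alpha$ for each class $\alpha$. Thus
\[
P'[\alpha,\beta]=G_\alpha^{-1}P[\alpha,\beta]\,G_\beta .
\]
By Definition~\ref{def:local}(ii) again, $P[\alpha,\beta]$ has at most one nonzero in each row and each column. Consequently
\[
\|P'[\alpha,\beta]\|_0\ge\rank P'[\alpha,\beta]=\rank P[\alpha,\beta]=\|P[\alpha,\beta]\|_0 .
\]
Since $|E'|=|E|$, equality holds in every block.

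Because all self-transitions are present, $P[\alpha,\alpha]$ is diagonal. Its diagonal entries are positive and distinct. The similar matrix $P'[\alpha,\alpha]$ is invertible with exactly $|\alpha|$ nonzeros, so it is a weighted permutation matrix. A cycle of length $r\ge2$ in that permutation would contribute all the $r$th roots of a nonzero number as eigenvalues, and these are not all positive. Hence $P'[\alpha,\alpha]$ is diagonal.

The columns of $G_\alpha$ are therefore eigenvectors of $P[\alpha,\alpha]$, so they are multiples of coordinate vectors. Since $G$ is invertible and $G\one=\one$, it is a permutation matrix. This contradiction shows that the bad points form a null set. \hfill\textbf{Q.E.D.}

\section{Proof of Proposition~\ref{prop:limits}}

(a) Apply Lemma~\ref{lem:transfer} with $\Phi$ the discriminant of the characteristic polynomial of $A$. It shows that almost every $P$ has distinct eigenvalues $\lambda_k$. For such $P$,
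\[
\Omega_\tau=\sum_{k=1}^K\lambda_k^\tau R_k,\qquad\rank R_k\le1,
\]
and the nonreal terms occur in conjugate pairs. A real term has $2N$ real parameters, and a conjugate pair has $4N$. The resulting tuples $(\Omega_1,\dots,\Omega_L)$ therefore form a semialgebraic set of dimension at most $\min\{LN^2,2KN\}<m$. The union of the finite fibers of a semialgebraic map has dimension at most that of the image. Almost every point thus lies in an infinite fiber.

(b) Put $v=D^{1/2}\one$, $A=D^{1/2}PD^{-1/2}$ and $W=D^{1/2}B$. Then
\[
Av=A^\top v=W\one=v,\qquad\|v\|_2=1,\qquad\Omega_\tau=W^\top A^\tau W.
\]
For an orthogonal $Q$ near $I$, the triple $(v',A',W')=(Qv,QAQ^\top,QW)$ is positive and satisfies the same identities. With $V=\Diag(v')$, the matrices $P'=V^{-1}A'V$, $B'=V^{-1}W'$ and $D'=V^2$ define a positive HMM with the same $\Omega_\tau$. Since $K\ge2$, the vector $v'$ takes infinitely many values. \hfill\textbf{Q.E.D.}

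\section{Proof of Proposition~\ref{prop:ssc}}

A sufficiently scattered $M$ has full column rank, because $Mq=0$ implies $\|q\|_2\le\pm\one^\top q$. Lemma~\ref{lem:similar}, whose proof does not involve the pattern, therefore applies with $\nu=1$.

For a feasible point, put $Q=G^{-\top}$. Then $M'=MQ$, $\one^\top Q=\one^\top$ and $P'B'=Q^\top PB$. Equality of the two expressions for $\Omega_1$ reads $MQD'Q^\top PB=MDPB$, and hence $QD'Q^\top=D$. In particular every $\pi_j'$ is positive. Taking traces gives
\[
\sum_j\pi_j'\|q_j\|_2^2=1,
\]
where $q_j$ is column $j$ of $Q$. Since $Mq_j\ge0$ and $\one^\top q_j=1$, sufficient scattering gives $\|q_j\|_2\le1$. Equality must hold for every $j$, so each $q_j$ is a coordinate vector. The invertible matrix $Q$ is thus a permutation matrix, and it relabels $M$, $P$ and $\pi$ together. \hfill\textbf{Q.E.D.}

\section{Proof of Proposition~\ref{prop:typical}}

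For independent uniformly random sets $S,S'$ of symbols, $|S\setminus S'|$ is binomial with parameters $N$ and $1/4$. Hoeffding's inequality gives
\begin{equation}\label{eq:hoeffding}
\Pr\big[|S\setminus S'|<N/8\big]\le e^{-N/32}.
\end{equation}

(a) Except with probability $K^2e^{-N/32}\le e^{-N/100}$, all distinct states satisfy $|S_j\setminus S_k|\ge N/8\ge d+2$. This implies both parts of Definition~\ref{def:local}.

Let $h=\lfloor N/2\rfloor$. Except with probability $2K2^{-h}$, every support meets both $\{1,\dots,h\}$ and its complement. Choose $\varphi(k)$ uniformly from $S_k\cap\{1,\dots,h\}$ whenever this set is nonempty. For fixed $n$, the events $\varphi(k)=n$ are independent, each with probability at most $1/h$. The probability that at least $u$ of them occur is at most $(eK/(hu))^u$, which is at most $2^{-u}$ for $u\ge6K/h$. A union bound over $n$ gives $\nu\le\lceil6K/h+2\log_2N\rceil$, with additional failure probability at most $1/N$.

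(b) Each state shares a predecessor or a successor with at most $2d(d+1)$ other states. Color the states greedily with $q=2d(d+1)+1$ colors so that such pairs receive different colors. Distinct states joined by a transition are among these pairs.

For $N=64(d+2)$ we have $q^2e^{-N/32}<1$. By \eqref{eq:hoeffding}, there are $q$ sets of symbols whose pairwise differences all have size at least $d+2$. Give each state the set belonging to its color. Condition (i) holds because every $j\in\Gamma(k)$ differs in color from $k$. Condition (ii) holds because nested supports have the same color. \hfill\textbf{Q.E.D.}

\section{Proof of Proposition~\ref{prop:stable}}

Let $x\in\cG$ be a point that is not bad. The objective of \eqref{prob} is lower semicontinuous, so the $K$-state HMMs with objective value at most that of $x$ form a compact set. Within this set, only the relabelings of $x$ have co-occurrences $\Omega$.

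The true HMM is feasible for the relaxed problem. Every optimal solution therefore lies in the compact set and has co-occurrences within $2\delta$ of $\Omega$. By compactness, these solutions approach the relabelings of $x$ uniformly as $\delta\to0$. For small $\delta$, after relabeling, they are positive on the true pattern. The bound on the objective permits no further nonzeros, so they lie in $\cL_+$.

It remains to show that the smooth map $x\mapsto\Omega$ on $\cL_+$ has injective derivative at $x$, since it is then locally bi-Lipschitz. Choose invertible $K\times K$ submatrices $O^\circ$ of $O$ and $C^\circ$ of $C$. The matrices $H_r^\circ=O^\circ P^rC^\circ$ and $O^\circ PB$ are submatrices of $H_1$ and $H_2$. Near $x$, therefore,
\[
(C^\circ)^{-1}\cdot(P,B)=\big((H_1^\circ)^{-1}H_2^\circ,\ (H_1^\circ)^{-1}O^\circ PB\big)
\]
is a smooth function of $\Omega$.

If the derivative of $\Omega$ vanishes in a direction $\xi\in\cL_0$, so does the derivative of this expression. That gives $\xi=(XP-PX,XB)$ with $X=\dot C^\circ(C^\circ)^{-1}$. Moreover $X\one=XB\one=0$, because $\xi\in\cL_0$. Hence $\xi=0$ by \eqref{eq:transverse}, which holds at every point of $\cG$. \hfill\textbf{Q.E.D.}

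\end{document}
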